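\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Fee}{\operatorname{Fee}}

\title{Optimal private disclosure by an informed broker facing many traders}
\author{Claude}
\date{Autonomous unpublished manuscript}

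\begin{document}
\maketitle

\begin{abstract}
This paper determines whom an informed broker should inform, and when. In the linear-quadratic mean field model of Bergault, Cardaliaguet and Yan, a broker who knows the drift of the price commits to a strategy, and the traders learn from him alone. We allow him to conceal his hedge and to send arbitrary private messages over time. For small permanent impact and any drift with finite variance, we prove that a waiting list is optimal among all dynamic information structures: each trader learns nothing until an individual critical time, and then learns the drift exactly. The distribution of these times is unique and does not depend on the law of the drift. In a family of examples without permanent impact it fills an interval. Its quantiles are $C/N$-optimal in the game with $N$ traders. Two further results delimit the theorem. If the hedge is observed, the impact is small and the broker's fee is at least his execution cost, he should disclose everything at once. If the hedge is concealed and the impact is large, noisy private messages give him unbounded profits, whereas waiting lists do not.
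\end{abstract}

\tableofcontents

\section{Introduction}

In over-the-counter markets, a broker is both the counterparty of his clients and one of their sources of information. What he lets them know determines the flow that he must internalize or hedge, and the fees that he collects on it. He need not tell all of them the same thing. Di Maggio et al.\ \cite{DFKS} and Barbon et al.\ \cite{BDFL} find evidence that brokers pass information to their best clients. A theory of optimal leakage should therefore say when the broker speaks, to whom, and with what precision.

The choice between internalizing and externalizing client flow is studied by Butz and Oomen \cite{BO} and Barzykin et al.\ \cite{BBG}, and in the presence of informed clients by Cartea and S\'anchez-Betancourt \cite{CSB}. Our starting point is the model of Bergault, Cardaliaguet and Yan \cite{BCY}, where it is the broker who knows the drift. His hedging rate is seen by all traders and is their only source of information. For small permanent impact, these authors show that he should reveal nothing before a deterministic critical time and everything afterwards.

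That model belongs to the theory of mean field games (MFG) of Lasry and Lions \cite{LL} and Huang et al.\ \cite{HMC}, applied to trading by Cardaliaguet and Lehalle \cite{CL}. It builds on the Stackelberg games with an informed major player of Bergault, Cardaliaguet and Rainer \cite{BCR}. In both \cite{BCR} and \cite{BCY} the small players share one belief, so that the leader chooses a single martingale. With private messages this reduction is lost. Fees depend on the second moment of the traders' rates and risk only on their mean, so disagreement may be profitable. Moreover, permanent impact obliges each trader to forecast the present and future forecasts of the others.

The problem then becomes one of information design, in the sense of Kamenica and Gentzkow \cite{KG} and Bergemann and Morris \cite{BM}. Personalized signals in financial markets go back at least to Admati and Pfleiderer \cite{AP}. For static quadratic games the design problem is well understood. Miyashita and Ui \cite{MU1} reduce the Gaussian case to a semidefinite program. Closest to our work, Smolin and Yamashita \cite{SY} show that in symmetric games with a common state it is optimal, whatever the prior, to inform some players fully and the others not at all. Miyashita and Ui \cite{MU2} study this \emph{targeted disclosure} for a continuum of players. The policy found below is its dynamic counterpart. Among dynamic models, Ely \cite{Ely} uses privately delayed signals in an example with two agents, and A\"id et al.\ \cite{ABCC} optimize within a class of linear Gaussian signals sent to the players of an ergodic MFG.

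We optimize over all filtrations of the traders, with arbitrary correlation between traders and between dates. Our main theorem states that, for small permanent impact, the broker can do no better than a \emph{waiting list}. The critical time of \cite{BCY} is thus replaced by a distribution of critical times. The optimality is exact for positive impact, although beliefs of all orders then enter the equilibrium.

The proof has three ingredients. First, the traders' optimality conditions express the expected fees as a function of the aggregate inventory alone. This is a dynamic form of the covariance restrictions of \cite{BM}. Second, an exact identity compares any policy with the best waiting list and isolates the one term through which higher-order beliefs could help the broker. An integration by parts controls this term away from the horizon. Third, a maximum principle shows that the broker wants every client to be informed strictly before the horizon, and this controls the remaining part.

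As in \cite{BCY}, the broker commits to his policy and the traders do not learn from the price. We do not address the closed-loop Nash problem raised there.

The paper is organized as follows. Section \ref{sec:model} describes the market and gives informal statements. Section \ref{sec:mfg} defines the game with private messages, and Section \ref{sec:main} solves it. Section \ref{sec:N} treats finitely many traders. Section \ref{sec:limits} examines an observed hedge and a large impact, and Section \ref{sec:ex} gives examples.

\section{Mathematical Model and Main Results}\label{sec:model}

\subsection{Market and Dynamics}

We use the market of \cite{BCY}. On $[0,T]$ the price satisfies
\[
\mathrm dS_t=(\mu+b\bar\nu_t)\dd t+\sigma\dd W_t ,
\]
where $b\ge0$ is the permanent impact and $\bar\nu=\frac1N\sum_{j}\nu^j$ is the average rate of the $N$ traders. The drift $\mu$ is a nonconstant random variable with finite variance, known only to the broker. Trader $j$ buys from the broker at the price $S_t+\eta\nu^j_t$. The broker hedges at the rate $\nu^B$ per trader and pays $S_t+\eta^B\nu^B_t$. The inventories are
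\[
Q^j_t=Q^j_0+\int_0^t\nu^j_s\dd s,\qquad Q^B_t=Q^B_0+\int_0^t(\nu^B_s-\bar\nu_s)\dd s .
\]
The $Q_0^j$ are i.i.d.\ and square integrable, and $Q_0^B$ is deterministic.

\subsection{Objectives}

Each agent maximizes his terminal wealth, marked to market, minus inventory penalties. Up to additive constants, the objectives of \cite{BCY} are
\begin{align}
H^{N,j}&=\E\Big[\int_0^T\Big(Q^j(\mu+b\bar\nu)-\eta(\nu^j)^2-\phi(Q^j)^2\Big)\dd t-a(Q^j_T)^2\Big],\label{eq:trader}\\
H^{N,B}&=\E\Big[\int_0^T\Big(Q^B(\mu+b\bar\nu)+\frac\eta N\sum_{j=1}^N(\nu^j)^2-\eta^B(\nu^B)^2-\phi^B(Q^B)^2\Big)\dd t-a^B(Q^B_T)^2\Big].\label{eq:broker}
\end{align}
We take these formulas as the definition of the game. The positive numbers $\eta,a,\phi,\eta^B,a^B,\phi^B,T$ are called \emph{the parameters}. Unless stated otherwise, $C$ denotes a positive constant that depends only on them, and ``$b$ small'' means that $b$ is below such a constant. Integrals without limits are over $[0,T]$.

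\subsection{Main Results}

The broker commits to a hedge and to a rule for sending messages, which may be private, noisy and correlated. The following statements summarize Theorems \ref{thm:main}, \ref{thm:N}, \ref{thm:observed} and \ref{thm:large}.

\begin{result}
Assume that $b$ is small and that the broker can conceal his hedge. There is a unique probability measure $\theta^*$ on $[0,T]$ such that the following policy is optimal in the mean field game: draw for each trader an independent time with law $\theta^*$, and tell him $\mu$ at that time. The measure $\theta^*$ depends neither on the law of $\mu$ nor on the initial inventories, and it is supported in $[0,T)$. With $N$ traders, informing them at the quantiles of $\theta^*$ is $C/N$-optimal, with $C$ independent of $N$.
\end{result}

\begin{result}
If all traders observe the hedge, $\eta\ge\eta^B$ and $b$ is small, the broker should reveal $\mu$ to everybody at time $0$. If the hedge can be concealed and $b$ is large, his value is infinite, while his payoff is bounded over waiting lists.
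\end{result}

\section{Mean Field Game and Stackelberg Problem with Private Messages}\label{sec:mfg}

\subsection{MFG Equilibrium of the Traders}

\begin{definition}
A \emph{policy} consists of a probability space carrying $\mu$, a $\sigma$-field $\cG\supset\sigma(\mu)$, a filtration $(\cF_t)$, and a $\cG$-measurable process $\nu^B$ with $\|\nu^B\|^2:=\E\int(\nu^B)^2<\infty$. The policy is \emph{public} if $\cF_T\subset\cG$. Its hedge is \emph{observed} if $\nu^B$ is $(\cF_t)$-progressively measurable.
\end{definition}

The $\sigma$-field $\cG$ contains the drift and all aggregate randomization, and $(\cF_t)$ is generated by the messages of a representative trader. Given $\cG$, different traders receive independent copies of these messages. Unequal treatment of traders is covered by including a label in $\cF_0$. The strategies of \cite{BCY} are the policies in which $(\cF_t)$ is generated by $\nu^B$.

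Filtrations are augmented in the usual way, $\E[\xi_t|\cF_t]$ denotes the optional projection, and identities between processes hold for almost every $t$. The initial inventory $Q_0$ of the representative trader is independent of $\cG\vee\cF_T$. His control is \emph{admissible} if it is square integrable and progressively measurable for $\cF_t\vee\sigma(Q_0)$.

\begin{definition}
An \emph{MFG equilibrium} of a policy is an admissible control $\nu$ that maximizes \eqref{eq:trader} when the process $\bar\nu_t=\E[\nu_t|\cG]$ is held fixed.
\end{definition}

\subsection{Stackelberg Problem of the Informed Broker}

Given an equilibrium $\nu$, the broker's payoff $H^B$ is \eqref{eq:broker} with $\frac1N\sum_j(\nu^j_t)^2$ replaced by $\E[\nu_t^2|\cG]$.

\begin{definition}
The value of the broker is $\cV=\sup\inf H^B$. The supremum is over the policies that have an MFG equilibrium, and the infimum is over their equilibria.
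\end{definition}

We identify a probability measure $\theta$ on $[0,T]$ with the function $\theta_t=\theta([0,t])$.

\begin{definition}
In the \emph{waiting list} $\theta$, a time $\tau$ with law $\theta$ is drawn independently of $\mu$, and $\cG=\sigma(\mu)$, $\cF_t=\sigma(\tau,\mu\mathbf 1_{\tau\le t})$.
\end{definition}

Thus $\theta_t$ is the fraction of traders informed at time $t$. Being informed at $T$ amounts to never being informed.

\section{Optimal Private Leaking Strategy}\label{sec:main}

We first collect some deterministic computations. We then describe the equilibria of an arbitrary policy, and finally solve the broker's problem.

\subsection{Explicit Computations}

Set $\kappa=\sqrt{\phi/\eta}$, $\lambda=a/\sqrt{\eta\phi}$, $y(u)=\cosh u+\lambda\sinh u$ and $\Gamma_t=y(\kappa(T-t))$. Define
\[
k_t=\frac{\Gamma'_t}{\Gamma_t}<0,\qquad D_t=\frac1{2\eta\Gamma_t}\int_t^T\Gamma_s\dd s,\qquad n_t=\frac1{\Gamma_t^2}\Big(a+\phi\int_t^T\Gamma_s^2\dd s\Big),\qquad c_t=\frac12+2n_tD_t .
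\]
Then $\Gamma_T=1$ and
\begin{equation}\label{eq:kD}
k'+k^2=\kappa^2,\qquad k_T=-\frac a\eta,\qquad D'+kD=-\frac1{2\eta},\qquad C^{-1}(T-t)\le D_t\le C(T-t).
\end{equation}
We write $(\cI\varepsilon)_t=\Gamma_t\int_0^t\varepsilon_s\Gamma_s^{-1}\dd s$ for the solution of $x'=kx+\varepsilon$, $x_0=0$. We also set
\begin{equation}\label{eq:L}
(Lq)_t=\frac1{2\eta\Gamma_t}\int_t^T\Gamma_sq'_s\dd s=\frac{(Mq)_t-q_t}{2\eta},\qquad (Mq)_t=\frac1{\Gamma_t}\Big(q_T-\int_t^T\Gamma'_sq_s\dd s\Big).
\end{equation}
Here $(Mq)_t$ is an average of the values of $q$ on $[t,T]$, and
\begin{equation}\label{eq:M}
(Mq)'=-k(Mq-q),\qquad \sup|Mq|\le C\Big(\int|q|+|q_T|\Big).
\end{equation}
Finally, let $|q|_*^2=\int q^2+q_T^2$.

\begin{lemma}\label{lem:scalar}
Let $b\ge0$, $\varepsilon\in L^1(0,T)$, and let $\theta:[0,T]\to[0,1]$ be measurable. For each $x_0$, the equation $x'=kx+b\theta Lx+\varepsilon$ has a unique solution, and $\sup|x|\le e^{bT/2\eta}(|x_0|+\|\varepsilon\|_{L^1})$.
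\end{lemma}

\begin{proof}
With $\beta=b/2\eta$ and $E_{s,t}=\exp\int_s^t(k-\beta\theta)$, the equation reads
\[
x_t=E_{0,t}x_0+\int_0^tE_{s,t}\big(\beta\theta_s(Mx)_s+\varepsilon_s\big)\dd s .
\]
Since $k<0$, we have $E_{s,t}\le1$ and $\int_0^tE_{s,t}\beta\theta_s\dd s\le1-e^{-\beta T}$. The right-hand side is therefore a contraction for the supremum norm.
\end{proof}

\begin{lemma}\label{lem:c}
The function $t\mapsto c_t/(T-t)$ is strictly increasing on $[0,T)$.
\end{lemma}

\begin{proof}
We work in the variable $u=\kappa(T-t)$ and prove that $uc'-c<0$. We have $c=\frac12+dm$, where $d=y^{-1}\int_0^uy$ and $m=y^{-2}(\lambda+\int_0^uy^2)$. Let $K=y'/y$. From $y''=y$ and $y^2-y'^2=1-\lambda^2$ we obtain
\[
d=K-\lambda/y,\qquad 2m=K+u(1-K^2)+\lambda/y^2 .
\]
Hence $(uK)'=2m-\lambda/y^2>0$. It follows that $d/u=\int_0^1y(ru)/y(u)\dd r$ is nonincreasing, that is, $ud'\le d$. Consequently
\[
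uc'-c\le u\,d\,m'-\tfrac12,\qquad m'=1-2Km\le(1-K^2)(1-uK).
\]
If $\lambda\le1$, then $d\le K\le1$, so $u\,d\,m'\le uK(1-uK)^+\le\frac14$. If $\lambda>1$, then $1<K<\coth u$, and $d\le1$ because $y\le y'$. Using $u\coth u\le1+u^2/3$ and $\sinh^2u\ge u^2+u^4/3$, we get
\[
u\,d\,m'\le\frac{u(u\coth u-1)}{\sinh^2u}\le\frac u{3+u^2}<\frac12 .\qedhere
\]
\end{proof}

\subsection{Optimal Control of the Representative Trader}

Fix a policy. Write $\mu=\E[\mu]+\varsigma Z$ with $\varsigma=\sqrt{\Var(\mu)}$. Let $\cH$ be the Hilbert space of centered elements of $L^2(\cG)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The messages act through the average expectation operators (compare \cite{AMS})
\[
P_tX=\E\big[\E[X|\cF_t]\,\big|\,\cG\big].
\]
Since $\langle X',P_tX\rangle=\E\big[\E[X'|\cF_t]\,\E[X|\cF_t]\big]$, these operators are self-adjoint on $\cH$, and $0\le P_s\le P_t\le I$ for $s\le t$. They need not commute. They are projections for a public policy, and $P_t=\theta_tI$ for a waiting list.

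\begin{lemma}\label{lem:eq}
For every $b\ge0$, the MFG equilibria are in one-to-one correspondence with the solutions $q\in H^1(0,T;\cH)$ of
\begin{equation}\label{eq:q}
q'_t=k_tq_t+P_t\xi_t,\qquad \xi=DZ+bLq,\qquad q_0=0 .
\end{equation}
The equilibrium is $\nu=\nu^0+\varsigma\tilde\nu$, where $\nu^0$ is a function of $Q_0$ that does not depend on the policy, and
\[
\tilde\nu=\tilde Q',\qquad \tilde Q=\cI\big(\E[\xi_\cdot|\cF_\cdot]\big),\qquad \E[\tilde Q_t|\cG]=q_t .
\]
For every $R$ with $R_0=0$ and $R'$ admissible,
\begin{equation}\label{eq:foc}
\E\Big[\int\big(2\eta\tilde\nu R'+2\phi\tilde QR\big)+2a\tilde Q_TR_T\Big]=\E\int(Z+bq')R .
\end{equation}
If $b<\eta/T$, there is exactly one equilibrium.
\end{lemma}

\begin{proof}
Consider a trader facing a square integrable, $\cG$-measurable drift $p_t$. The map $\nu\mapsto\alpha=\nu-kQ$ is a bijection of the admissible controls, and $Q=Q_0\Gamma/\Gamma_0+\cI\alpha$. By \eqref{eq:kD},
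\[
\int(\eta\nu^2+\phi Q^2)+aQ_T^2=\eta\int\alpha^2-\eta k_0Q_0^2 .
\]
Up to a constant that vanishes when $Q_0=0$, his payoff is thus
\begin{equation}\label{eq:square}
\eta\,\E\int(2\alpha\xi^p-\alpha^2),\qquad \xi^p_t=\frac1{2\eta\Gamma_t}\int_t^T\Gamma_sp_s\dd s .
\end{equation}
The unique maximizer is $\alpha_t=\E[\xi^p_t|\cF_t]$. Take $p=\mu+b\bar\nu$ and condition on $\cG$. The equilibria then correspond to the solutions of
\[
\bar Q'=k\bar Q+P_t(D\mu+bL\bar Q),\qquad \bar Q_0=\E[Q_0].
\]
The operators $P_t$ fix constants and preserve $\cH$. The mean of $\bar Q$ is therefore determined by Lemma \ref{lem:scalar} with $\theta\equiv1$, and its centered part is $\varsigma q$, where $q$ solves \eqref{eq:q}. The control splits accordingly. The part $\tilde\nu$ is the best response to $p=Z+bq'$ from zero inventory, and \eqref{eq:foc} is its first-order condition.

Finally, $\sup_t\|\cI(PLq)_t\|\le(T/\eta)\sup_t\|q_t\|$, so the last assertion follows by contraction.
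\end{proof}

The series expansion of $q$ contains all the higher-order beliefs $P_{t_1}\cdots P_{t_j}Z$. Nevertheless, the expected fees depend on the policy only through $q$.

\begin{lemma}\label{lem:fee}
In every equilibrium, $\eta\,\E\int\tilde\nu^2=\E[\Fee_b(Z,q)]$, where
\[
\Fee_b(z,q)=z\int(1-c)q+\frac b4q_T^2-2b\int nq\,Lq .
\]
\end{lemma}

\begin{proof}
Take $R=\tilde Q$ in \eqref{eq:foc}:
\[
\eta\,\E\int\tilde\nu^2+\E\Big[\phi\int\tilde Q^2+a\tilde Q_T^2\Big]=\frac12\E\int(Z+bq')q=\E\Big[\frac Z2\int q+\frac b4q_T^2\Big].
\]
Since $\tilde Q$ is adapted and $\xi$ is $\cG$-measurable, $(\E[\tilde Q^2]/\Gamma^2)'=2\E[\tilde Q\xi]/\Gamma^2=2\E[q\xi]/\Gamma^2$. By Fubini's theorem, the second term on the left equals $2\E\int nq\xi$. It remains to substitute $\xi=DZ+bLq$.
\end{proof}

\subsection{Optimal Policy of the Informed Broker}

Write $\nu^B=\E[\nu^B]+\varsigma U'$ with $U_0=0$, and let $V=U-q$. The variables $Z,U,\tilde\nu$ are centered and independent of $Q_0$. Hence
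\begin{equation}\label{eq:split}
H^B=H^0(\E[\nu^B])+\Var(\mu)\,J,
\end{equation}
where
\begin{equation}\label{eq:J}
J=\E\Big[\int\big(V(Z+bq')+\eta\tilde\nu^2-\eta^BU'^2-\phi^BV^2\big)-a^BV_T^2\Big].
\end{equation}
The term $H^0$ is the payoff of a deterministic hedge when the drift is $\E[\mu]$ and the traders play $\nu^0$. It is a strongly concave quadratic functional that does not involve the messages. We denote its maximizer by $\nu^{B,0}$.

By Lemma \ref{lem:fee} and an integration by parts, $J=\E[\cJ_b(Z,U,q)]$, where
\begin{align*}
\cJ_b(z,U,q)&=z\int(U-cq)-\cQ_b(U,q),\\
\cQ_b(U,q)&=\int\big(\eta^BU'^2+\phi^B(U-q)^2\big)+a^B(U_T-q_T)^2+b\Big(\int(U'+2nLq)q-U_Tq_T+\frac{q_T^2}4\Big).
\end{align*}
By \eqref{eq:L} and \eqref{eq:M}, for $b$ small,
\begin{equation}\label{eq:coercive}
\cQ_b(U,q)\ge C^{-1}\Big(\int U'^2+|q|_*^2\Big).
\end{equation}

For the waiting list $\theta$ and any $b$, Lemma \ref{lem:scalar} gives $q=Zq^\theta$, where the deterministic function $q^\theta$ solves $q'=kq+\theta_t(D+bLq)$, $q_0=0$. The best hedge is $U=ZU^\theta$, and it yields
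\[
J=F_b(\theta):=\max_U\cJ_b(1,U,q^\theta).
\]
With $V^\theta=U^\theta-q^\theta$, the maximizer is characterized by
\begin{equation}\label{eq:U}
2\eta^B(U^\theta)'_t=\int_t^T\big(1+b(q^\theta)'-2\phi^BV^\theta\big)\dd s-2a^BV^\theta_T .
\end{equation}
Weak convergence of probability measures on $[0,T]$ is $L^1$ convergence of their distribution functions. By Lemma \ref{lem:scalar}, $q^\theta$, $U^\theta$ and $F_b(\theta)$ are therefore continuous in $(b,\theta)$. In particular $F_b$ has a maximizer.

\begin{theorem}\label{thm:main}
There is $b_0>0$, depending only on the parameters, such that the following holds for $0\le b\le b_0$.
\begin{enumerate}
\item[(i)] Every policy has a unique MFG equilibrium. The function $F_b$ has a unique maximizer $\theta^*$, whose support is contained in $[0,T)$.
\item[(ii)] The waiting list $\theta^*$ with the hedge
\[
\hat\nu^B=\nu^{B,0}+(\mu-\E[\mu])\,(U^{\theta^*})'
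\]
is optimal among all policies, and $\cV=H^0(\nu^{B,0})+\Var(\mu)F_b(\theta^*)$. Every policy satisfies $H^B\le\cV-C^{-1}\|\nu^B-\hat\nu^B\|^2$.
\item[(iii)] A policy is optimal if and only if $\nu^B=\hat\nu^B$ and, for almost every $t$,
\[
\E\big[\E[\mu|\cF_t]\,\big|\,\cG\big]=\theta^*_t\,\mu+(1-\theta^*_t)\,\E[\mu].
\]
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. The first compares an arbitrary policy with a waiting list.

\begin{lemma}\label{lem:id}
Let $b$ be small and let $\vartheta$ be a waiting list. Set $h=D+bLq^\vartheta$. There is a function $w$ such that, with $\Psi(s)=\int_s^Twh$, the following holds.
\begin{enumerate}
\item[(a)] The functions $h$ and $w$ are bounded by $C$ and $C$-Lipschitz. Moreover $|h-D|\le CbD$ and $|w_T-2a^BV^\vartheta_T|\le Cb$. If $b=0$, then
\begin{equation}\label{eq:w}
\Gamma_tw_t=\int_t^T\Gamma_sg_s\dd s+2a^BV^\vartheta_T,\qquad g=2\phi^BV^\vartheta-c .
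\end{equation}
\item[(b)] Given any policy, define a probability measure $\theta$ on $[0,T]$ by $\theta_t=\langle Z,P_tZ\rangle$ for $t<T$. Set $e_t=P_tZ-\vartheta_tZ$, $\Delta q=q-Zq^\vartheta$ and $\Delta U=U-ZU^\vartheta$. Then
\begin{gather}
\Delta q'=k\Delta q+he+bPL\Delta q,\label{eq:dq}\\
J-F_b(\vartheta)=\int\Psi\dd(\theta-\vartheta)+b\int w\,\langle e,L\Delta q\rangle\dd t-\E[\cQ_b(\Delta U,\Delta q)].\label{eq:id}
\end{gather}
\item[(c)] If $\vartheta$ maximizes $F_b$, every point of its support maximizes $\Psi$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:end}
If $b=0$ and $\vartheta$ maximizes $F_0$, then $V^\vartheta_T>0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Uniqueness of the equilibrium follows from Lemma \ref{lem:eq}. Let $\vartheta$ maximize $F_b$ and put $\Lambda=\max\Psi-\Psi\ge0$. By Lemma \ref{lem:id}(c), the first term on the right of \eqref{eq:id} equals $-\int\Lambda\dd\theta$. We shall prove that every policy satisfies
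\begin{equation}\label{eq:goal}
J\le F_b(\vartheta)-C^{-1}\E\Big[\int\Delta U'^2+|\Delta q|_*^2\Big].
\end{equation}

(1) We first draw the consequences of \eqref{eq:goal}. If $J=F_b(\vartheta)$, then $\Delta U=\Delta q=0$. Since $h>0$ on $[0,T)$, \eqref{eq:dq} gives $e=0$. Applied to another maximizer of $F_b$, this shows that $\vartheta$ is unique. Conversely, if $e=0$, then $Zq^\vartheta$ is the solution of \eqref{eq:q}, and the hedge $U=ZU^\vartheta$ gives $J=F_b(\vartheta)$. Together with \eqref{eq:split}, this proves all the assertions except the one on the support.

When $b=0$, \eqref{eq:goal} follows at once from \eqref{eq:id} and \eqref{eq:coercive}. In particular $F_0$ has a unique maximizer.

(2) We next study $\Lambda$ near $T$. By compactness and continuity, the maximizers of $F_b$ converge to that of $F_0$ as $b\to0$. Lemmas \ref{lem:id}(a) and \ref{lem:end} then give $\delta\in(0,T/2)$, depending only on the parameters, such that $w\ge C^{-1}$ on $[T-2\delta,T]$ for all small $b$. For $s\in[T-\delta,T]$ we get
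\[
\Lambda(s)\ge\int_{T-2\delta}^swh\ge C^{-1}.
\]
So the support of $\vartheta$ does not meet $[T-\delta,T]$. For $t\in[T-\delta,T)$ we thus have $e_t=(P_t-I)Z$, and $0\le P_t\le I$ implies
\begin{equation}\label{eq:tail}
\|e_t\|^2\le1-\theta_t\le C\int\Lambda\dd\theta .
\end{equation}

(3) We now bound the middle term of \eqref{eq:id}. Let $\chi$ be equal to $1$ on $[0,T-\delta]$, to $0$ on $[T-\delta/2,T]$, and affine in between. By \eqref{eq:tail} and \eqref{eq:M},
\[
\int(1-\chi)w\,\langle e,L\Delta q\rangle\le C\int\Lambda\dd\theta+C\,\E|\Delta q|_*^2 .
\]
The function $\omega=\chi w/h$ is bounded by $C$ and $C$-Lipschitz. By \eqref{eq:dq},
\[
\int\chi w\,\langle e,L\Delta q\rangle=\int\omega\,\langle\Delta q',L\Delta q\rangle-\int\omega\,\langle k\Delta q+bPL\Delta q,L\Delta q\rangle .
\]
The last integral is bounded in absolute value by $C\,\E|\Delta q|_*^2$. In the other one we integrate by parts, using $\Delta q_0=0$, $\omega_T=0$ and \eqref{eq:M}:
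\[
2\eta\int\omega\,\langle\Delta q',L\Delta q\rangle=-\int\big\langle\Delta q,(\omega M\Delta q)'\big\rangle+\frac12\int\omega'\,\|\Delta q\|^2\le C\,\E|\Delta q|_*^2 .
\]
Altogether,
\[
J-F_b(\vartheta)\le-(1-Cb)\int\Lambda\dd\theta+Cb\,\E|\Delta q|_*^2-\E[\cQ_b(\Delta U,\Delta q)].
\]
For $b$ small, \eqref{eq:coercive} gives \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Lemmas \ref{lem:id} and \ref{lem:end}}

\begin{proof}[Proof of Lemma \ref{lem:id}]
(a) The functions $q^\vartheta$, $U^\vartheta$ and their derivatives are bounded by $C$. The assertions on $h$ follow from \eqref{eq:kD} and \eqref{eq:L}.

Let $\ell$ be the derivative of $\cJ_b(1,U^\vartheta,\cdot)$ at $q^\vartheta$. It is a bounded linear form on $\mathcal X=L^1([0,T],\mathrm dt+\delta_T)$, within $Cb$ of the form $x\mapsto\int gx+2a^BV^\vartheta_Tx_T$. By \eqref{eq:L} and \eqref{eq:M}, the operator $x\mapsto\cI(\vartheta Lx)$ has norm at most $C$ on $\mathcal X$. Hence $\ell\circ(I-b\cI\vartheta L)^{-1}$ can be written as $x\mapsto\int\tilde gx+\tilde\gamma x_T$, with
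\[
\|\tilde g-g\|_\infty+|\tilde\gamma-2a^BV_T^\vartheta|\le Cb .
\]
Define $w$ by $\Gamma_tw_t=\int_t^T\Gamma\tilde g+\tilde\gamma$. Then (a) holds, and Fubini's theorem gives
\begin{equation}\label{eq:adjoint}
\ell(x)=\int w\varepsilon\qquad\text{whenever}\quad x'=kx+b\vartheta Lx+\varepsilon,\quad x_0=0 .
\end{equation}

(b) Since $\xi=hZ+bL\Delta q$, subtracting the equation of $Zq^\vartheta$ from \eqref{eq:q} gives \eqref{eq:dq}. Put $x=\langle Z,\Delta q\rangle$. As $P_t$ is self-adjoint, $\langle Z,PL\Delta q\rangle=\vartheta Lx+\langle e,L\Delta q\rangle$. Therefore
\begin{equation}\label{eq:x}
x'=kx+b\vartheta Lx+h(\theta-\vartheta)+b\langle e,L\Delta q\rangle .
\end{equation}
Now $\cJ_b$ is a quadratic form, and its derivative in $U$ vanishes at $(1,U^\vartheta,q^\vartheta)$. Expanding it at $Z\cdot(1,U^\vartheta,q^\vartheta)$ and taking expectations, we obtain
\[
J=F_b(\vartheta)+\ell(x)-\E[\cQ_b(\Delta U,\Delta q)].
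\]
Identity \eqref{eq:id} follows from \eqref{eq:adjoint}, \eqref{eq:x} and $\int wh\,(\theta_t-\vartheta_t)\dd t=\int\Psi\dd(\theta-\vartheta)$.

(c) Apply \eqref{eq:id} to the waiting list $(1-\epsilon)\vartheta+\epsilon\delta_s$ with $\Delta U=0$. The last two terms are $O(\epsilon^2)$. Hence $\Psi(s)\le\int\Psi\dd\vartheta$ for every $s$.
\end{proof}

We record some facts for $b=0$, dropping the superscript $\vartheta$ and writing $\rho=\eta^B/\eta$. By \eqref{eq:w}, $\Psi$ is of class $C^2$, $\Psi'=-wD$, and $\Psi''=gD$ wherever $w=0$. Thus
\begin{equation}\label{eq:second}
w_s=0\quad\text{and}\quad g_s\le0\qquad\text{at every maximum point $s\in(0,T)$ of $\Psi$.}
\end{equation}
On an open interval where $\vartheta_t$ is constant, \eqref{eq:kD} and \eqref{eq:U} give
\begin{equation}\label{eq:gap}
2\eta q''=2\phi q-\vartheta_t,\qquad -2\eta^BV''+2\phi^BV=r:=1-\rho(\vartheta_t-2\phi q).
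\end{equation}
At the horizon, $\eta q'_T=-aq_T$ and $\eta^BV'_T=\rho aq_T-a^BV_T$.

\begin{proof}[Proof of Lemma \ref{lem:end}]
Suppose that $V_T\le0$. If $\vartheta=\delta_T$, then $V=U$. Going backward from $T$, \eqref{eq:U} gives $V'>0$ as long as $2\phi^BV<1$. Hence $V_0<0$, which is false. So $\vartheta$ charges $[0,T)$, and $q_T>0$.

Since $g_T<0$, \eqref{eq:w} gives $w<0$ just before $T$, so $\Psi<\Psi(T)$ there. By Lemma \ref{lem:id}(c), the support of $\vartheta$ has a largest point $s$ in $[0,T)$, and $s$ maximizes $\Psi$. We claim that $g<0$ on $(s,T)$. This implies $w<0$ on $(s,T)$, hence $\Psi(s)<\Psi(T)$, a contradiction.

The claim is clear if $V\le0$ on $[s,T]$. Otherwise let $t_0=\sup\{t:V_t>0\}>s$. Because $V'_T>0$, $V$ is negative just before $T$. So $t_0<T$, and the minimum of $V$ on $[t_0,T]$ is negative and attained at some $t_1\in(t_0,T)$. At this point \eqref{eq:gap} gives $r_{t_1}<0$, while \eqref{eq:U} and $V'_{t_1}=0$ give
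\[
2\eta^Bq'_{t_1}=\int_{t_1}^T(1-2\phi^BV)-2a^BV_T>0 .
\]
On $(s,T]$ the function $q'$ solves $(q')''=\kappa^2q'$, so it has at most one zero. As $q'_T<0$, this zero lies after $t_1$. Hence $q$ and $r$ increase on $(s,t_1]$, and $r<0$ on this interval.

We have $V_{t_0}=0$ and $V'_{t_0}\le0$. Solving \eqref{eq:gap} backward from $t_0$ with $r<0$ shows that $V$ is positive and convex on $[s,t_0)$. In particular $s>0$, and \eqref{eq:second} gives $2\phi^BV_s\le c_s$. Recall that $V\le0$ on $[t_0,T]$. By convexity and Lemma \ref{lem:c},
\[
2\phi^BV_t\le c_s\,\frac{T-t}{T-s}<c_t\qquad\text{for }s<t<T .
\]
This proves the claim.
\end{proof}

\section{Private Messages with Finitely Many Traders}\label{sec:N}

\subsection{Statement of the Result}

A policy for $N$ traders consists of filtrations $(\cF^1_t),\dots,(\cF^N_t)$ and a square integrable hedge $\nu^B$, on a space carrying $\mu$. No symmetry is assumed. The initial inventories are independent of all these objects. Trader $j$ chooses a square integrable control, progressively measurable for $\cF^j_t\vee\sigma(Q_0^j)$. The traders play a Nash equilibrium for the payoffs \eqref{eq:trader}, and the broker receives \eqref{eq:broker}.

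In this section, $C$ may also depend on $Q_0^B$ and on the first two moments of $\mu$ and $Q_0$.

\begin{theorem}\label{thm:N}
Let $0\le b\le\min(b_0,2a)$ and $N\ge1$. Every policy has a unique Nash equilibrium, and it satisfies $H^{N,B}\le\cV+C/N$. The policy that uses the hedge $\hat\nu^B$ and reveals $\mu$ to trader $j$ at the deterministic time
\[
\tau_j=\min\{t:\theta^*_t\ge j/N\}
\]
satisfies $H^{N,B}\ge\cV-C/N$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:N}}

(1) The own impact of trader $j$ adds $\frac b{2N}((Q^j_T)^2-(Q^j_0)^2)$ to his payoff, which remains concave. So $(\nu^j)$ is a Nash equilibrium if and only if, for all admissible $(\alpha^j)$ and $R^j=\int_0^\cdot\alpha^j$,
\begin{equation}\label{eq:Nfoc}
\frac1N\sum_j\E\Big[\int\Big(2\eta\nu^j\alpha^j+2\phi Q^jR^j-(\mu+b\bar\nu)R^j-\frac bNQ^j\alpha^j\Big)+2aQ^j_TR^j_T\Big]=0 .
\end{equation}
Use the norm $\|\alpha\|_N^2=\frac1N\sum_j\E\int(\alpha^j)^2$. At $\nu=\alpha$, the bilinear part of \eqref{eq:Nfoc} is at least
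\[
2\eta\|\alpha\|_N^2+\Big(2a-\frac b2-\frac b{2N}\Big)\frac1N\sum_j\E(R^j_T)^2\ge2\eta\|\alpha\|_N^2 .
\]
By the Lax--Milgram theorem there is a unique solution, and $\|\nu\|_N\le C$.

The same holds if the term $\frac bNQ^j\alpha^j$ is deleted. We call the resulting system the \emph{price-taking system}, and its solution $\check\nu$. By coercivity, $\|\nu-\check\nu\|_N\le C/N$. Replacing $\nu$ by $\check\nu$ therefore changes \eqref{eq:broker} by at most $C(1+\|\nu^B\|)/N$.

(2) By linearity and independence, $\check\nu^j=\nu^{0,j}+\varsigma\tilde\nu^j$. Here $(\nu^{0,j})$ solves the price-taking system with drift $\E[\mu]$ and no messages. The family $(\tilde\nu^j)$ solves it with drift $Z$ and zero initial inventories. Testing against the deterministic controls $\E[\tilde\nu^j]$ shows that the $\tilde\nu^j$ are centered. As in \eqref{eq:split}, the broker's payoff against $\check\nu$ splits as $H^{0,N}(\E[\nu^B])+\Var(\mu)J$.

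Define a mean field policy with the same hedge as follows. Let $\cG$ be generated by $\mu$, $\nu^B$ and all the $\cF^j_T$. The representative trader observes an independent uniform index $\iota\in\{1,\dots,N\}$ and the filtration $\cF^\iota$. Then $\E[\tilde\nu^\iota|\cG]=\frac1N\sum_j\tilde\nu^j$, and the price-taking system for $\tilde\nu$ is exactly \eqref{eq:foc}. So $J$ is the quantity \eqref{eq:J} for this policy.

(3) The i.i.d.\ controls $\nu^0(Q^j_0)$ solve the system of $(\nu^{0,j})$ up to an error of norm $C/N$. Indeed, given $Q^j_0$, their empirical mean has expectation $\E[\nu^0]+\frac1N(\nu^0(Q_0^j)-\E[\nu^0])$. These controls are thus within $C/N$ of $(\nu^{0,j})$. The fluctuation of their empirical mean is centered with variance $O(1/N)$, and it affects the payoff of a deterministic hedge only through quadratic terms. Hence $|H^{0,N}(u)-H^0(u)|\le C(1+\|u\|)/N$.

(4) Let $H^B$ be the payoff of the policy built in step (2). We have shown that
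\[
|H^{N,B}-H^B|\le\frac CN\big(1+\|\nu^B\|\big).
\]
The upper bound now follows from the last inequality of Theorem \ref{thm:main}(ii). For the times $\tau_j$, the mean field policy has $P_t=\theta^N_tI$ with $\theta^N_t=\lfloor N\theta^*_t\rfloor/N$. Lemma \ref{lem:scalar} gives $\sup|q^{\theta^N}-q^{\theta^*}|\le C/N$. Hence $H^B\ge\cV-C/N$, and the lower bound follows. \qed

\section{Observed Hedge and Large Permanent Impact}\label{sec:limits}

\subsection{Observed Hedge}

The hedge $\hat\nu^B$ depends on $\mu$, so it has to be concealed from the traders who are still waiting. Suppose now that everybody sees it, as in \cite{BCY}, and that the broker may send private messages in addition.

\begin{theorem}\label{thm:observed}
Assume that $\eta\ge\eta^B$ and that $b$ is small. Among the policies with observed hedge, the waiting list $\delta_0$ with its best hedge is optimal. In every optimal policy of this class, $\mu$ is $\cF_0$-measurable.
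\end{theorem}

\begin{proof}
(1) Let $\rho=\eta^B/\eta\le1$ and $R=U-\tilde Q$. The process $R$ is adapted, $\E[R|\cG]=V$, and
\[
\eta\tilde\nu^2-\eta^BU'^2=(1-\rho)\eta\tilde\nu^2-2\rho\eta\tilde\nu R'-\eta^BR'^2 .
\]
Insert this in \eqref{eq:J} and eliminate $\tilde\nu R'$ with \eqref{eq:foc}. Jensen's inequality gives $\E[R'^2]\ge\E[V'^2]$ and $\E[\tilde QR]\le\E[qV]$. Hence $J\le\E[\Phi_b(Z,q)]$, where
\begin{multline*}
\Phi_b(z,q)=(1-\rho)\Fee_b(z,q)+\max_{V:\,V_0=0}\Big\{\int V\big((1-\rho)(z+bq')+2\rho\phi q\big)+2\rho aq_TV_T\\
-\int(\eta^BV'^2+\phi^BV^2)-a^BV_T^2\Big\}.
\end{multline*}
Equality holds for the list $\delta_0$ with its best hedge, which is observed. Since $\int Vq'=V_Tq_T-\int V'q$, $\Phi_b$ is a bounded quadratic form for the norm $|z|+|q|_*$, and $\Phi_b-\Phi_0$ has norm at most $Cb$.

Let $\theta_t=\langle Z,P_tZ\rangle$ and $\varpi=\int D(1-\theta)$. Note that $\varpi=0$ exactly when $\mu$ is $\cF_0$-measurable. It is therefore enough to show that
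\begin{equation}\label{eq:Gb}
G_b:=\E[\Phi_b(Z,q)]-\Phi_b(1,q^{\delta_0})\le-C^{-1}\varpi .
\end{equation}

(2) Let $b=0$ and consider the fees. Here $q=\cI(DPZ)$, so $\E[\Fee_0(Z,q)]=\int\mathcal E\dd\theta$, where $\mathcal E(s)=\eta\int((q^{\delta_s})')^2$. We show that $\mathcal E$ is nonincreasing.

Write $p=q^{\delta_s}$. By \eqref{eq:gap}, $\eta p'^2+p-\phi p^2$ is constant on $(s,T)$, equal to $\eta D_s^2$. By \eqref{eq:foc} and \eqref{eq:square},
\[
\mathcal E(s)+\phi\int p^2+ap_T^2=\frac12\int p=\eta\int_s^TD^2 .
\]
Combining these identities gives $2\mathcal E(s)=\eta(T-s)D_s^2-\eta\int_s^TD^2-ap_T^2$. With $u=\kappa(T-s)$, we have $D_s=(y'-\lambda)/(2\eta\kappa y)$ and $p_T=\int_s^TD/\Gamma=(\cosh u-1)/(2\phi y)$. Differentiating,
\[
-\mathcal E'(s)=\frac{D_s}{2\kappa y^2}\Big[u\big(1+\lambda\sinh u+\lambda^2(\cosh u-1)\big)-\lambda(\cosh u-1)\Big].
\]
This is nonnegative because $u\sinh u\ge\cosh u-1$.

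(3) Still for $b=0$, the maximum in $\Phi_0$ equals $\frac14\iint\mathsf G\dd\pi\dd\pi$, where
\[
\pi=\big((1-\rho)z+2\rho\phi q_t\big)\dd t+2\rho aq_T\,\delta_T
\]
and $\mathsf G$ is the Green function of $-\eta^B\partial^2+\phi^B$ with the conditions $V_0=0$ and $\eta^BV'_T+a^BV_T=0$. This function is positive on $(0,T]^2$. By the Cauchy--Schwarz inequality, the expectation of the maximum is at most its value at $z=1$ and the deterministic path $\|q_t\|$.

Now $\|P_tZ\|\le\sqrt{\theta_t}\le1-\frac12(1-\theta_t)$. Therefore $\|q_t\|\le q^{\delta_0}_t$ for all $t$, and $\|q_T\|\le q^{\delta_0}_T-C^{-1}\varpi$. Together with step (2), this gives \eqref{eq:Gb} for $b=0$.

(4) Let $b$ be small. We use the notation of Lemma \ref{lem:id} with $\vartheta=\delta_0$, and $x=\langle Z,\Delta q\rangle$. Then
\[
G_b=\partial_q\Phi_b(1,q^{\delta_0})[x]+\E[\Phi_b(0,\Delta q)].
\]
Since $\|e_t\|^2\le1-\theta_t$, \eqref{eq:dq} gives $\sup_t\|\Delta q_t\|^2+\int\|\Delta q'\|^2\le C\varpi$. Hence $\|(L\Delta q)_t\|^2\le C(T-t)\varpi$, and so $\int|\langle e,L\Delta q\rangle|\le C\varpi$. By \eqref{eq:x}, $\sup|x|\le C\varpi$.

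Compare \eqref{eq:dq} and \eqref{eq:x} with the same equations for $b=0$ and the same operators $P_t$. Using $|h-D|\le CbD$, we see that $\Delta q$ changes by at most $Cb\sqrt\varpi$ and $x$ by at most $Cb\varpi$, uniformly in $t$. The path $q^{\delta_0}$ changes by at most $Cb$. Hence $|G_b-G_0|\le Cb\varpi$, which proves \eqref{eq:Gb}.
\end{proof}

\begin{remark}
The numerical example of \cite[Section 6]{BCY} has $\eta=2\eta^B$. Theorem \ref{thm:observed} gives the critical time $0$ there, whereas a value close to $0.32$ is reported. The discrepancy appears to come from an exchange of the two indices of the kernel in the formula for $\beta$ in \cite[Section 4.2]{BCY}. It produces $e^{T-s}-1$ in place of $2\eta D_s=1-e^{-(T-s)}$. This does not affect the form of the strategy found in that paper, and we do not use its formulas.
\end{remark}

\subsection{Large Permanent Impact}

Some restriction on $b$ is necessary in Theorem \ref{thm:main}. For large $b$, noisy private messages can bring the equilibrium close to a resonance, and the broker then trades ahead of the resulting flow. That correlated noise in beliefs can move aggregates is a familiar idea \cite{AL,BM}. The resonance comes from the classical fact that a product of three positive definite matrices can have negative eigenvalues (see Ballantine \cite{Bal}).

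\begin{theorem}\label{thm:large}
For every $b\ge0$, the broker's payoff is bounded above over waiting lists. However, there is $b_1$, depending on the parameters and on the law of $\mu$, such that $\cV=+\infty$ for $b\ge b_1$. Arbitrarily large payoffs are obtained with policies that have a unique equilibrium and in which each trader receives, besides his label, at most one binary message.
\end{theorem}

\begin{proof}
The first assertion holds because $F_b$ is continuous on a compact set. We turn to the second.

(1) Let $Y_1$ be the standardized indicator of $\{\mu>\E[\mu]\}$, let $Y_2$ be an independent random sign, and let $\cG=\sigma(\mu,Y_2)$. Let $Y$ be a rotation of $(Y_1,Y_2)$. Then $Y$ is centered with identity covariance, and $|Y|\le1/\epsilon_0$ for some $\epsilon_0>0$. By the choice of the rotation, $v=\E[ZY]$ can be any vector of norm $v_0=\E[ZY_1]>0$.

Let $(\Pi_t)$ be a nondecreasing step function with values in the nonnegative symmetric $2\times2$ matrices, with $\operatorname{tr}\Pi_T\le\epsilon_0^2$. Diagonalizing its jumps, we write
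\[
\Pi_t=\epsilon_0^2\sum_jp_j\,u_ju_j^\top\,\mathbf 1_{s_j\le t},\qquad |u_j|=1,\quad p_j\ge0,\quad\sum_jp_j\le1 .
\]
With probability $p_j$, independently of $\cG$, the trader has label $j$. He then receives at time $s_j$ a sign $\mathsf s$ with conditional mean $\epsilon_0u_j\cdot Y$. The remaining traders receive nothing. For $X\in\cH$, the estimate of $X$ after this message is $\mathsf s\,\epsilon_0u_j\cdot\E[XY]$. Hence $P_tX=Y\cdot\Pi_t\E[XY]$. The solutions of \eqref{eq:q} are therefore the processes $q=Y\cdot x$, where $x:[0,T]\to\R^2$ solves
\begin{equation}\label{eq:x2}
x'=kx+\Pi_t(Dv+bLx),\qquad x_0=0 .
\end{equation}

(2) Let $\pi_1,\pi_2,\pi_3$ be the orthogonal projections on the lines of angles $0$, $\pi/3$, $2\pi/3$. Their product has eigenvalues $0$ and $-1/8$. For small $\delta>0$, the product of the matrices $\pi_j+\delta I$ thus has a simple negative eigenvalue. Adding multiples of the identity to $3\log(\pi_j+\delta I)$, we obtain symmetric matrices $0\le B_1\le B_2\le B_3$ such that
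\[
R=e^{B_1/3}e^{B_2/3}e^{B_3/3}
\]
has a simple negative eigenvalue. Let $B(s)=B_j$ on the $j$-th third of $[0,1]$. Define $R(s,r)$ by $\partial_sR(s,r)=-B(s)R(s,r)$ and $R(r,r)=I$, so that $R(0,1)=R$.

For $\ell>0$ and large $m$, put $\epsilon=\ell me^{-m}$. Let $A_t=0$ for $t<T-\epsilon$, and
\[
A_t=\epsilon^{-1}\big(mI+B(s)\big)\qquad\text{for }t=T-\epsilon+\epsilon s,\quad s\in[0,1].
\]
We take $\Pi=2\eta A/b$.

(3) Set $\hat v=v/b$, $\Xi=Mx+2\eta D\hat v$ and $X=\Xi-x$. By \eqref{eq:kD} and \eqref{eq:M}, equation \eqref{eq:x2} is equivalent to $x=0$ on $[0,T-\epsilon]$ together with
\[
X'=-AX-(k\Xi+\hat v),\qquad\Xi'=-kX-\hat v,\qquad X_T=0,\quad\Xi_T=x_T
\]
on $[T-\epsilon,T]$. Solving this system backward gives $x_{T-\epsilon}=\Theta x_T+\tilde\Theta\hat v$. The matrices $\Theta$ and $\tilde\Theta$ are continuous in $\ell$ and independent of $b$. If $\Theta$ is invertible, the equilibrium exists, is unique, and has $x_T=-\Theta^{-1}\tilde\Theta\hat v$.

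In the variable $s$,
\[
X(s)=\epsilon\int_s^1e^{m(r-s)}R(s,r)\,(k\Xi+\hat v)(r)\dd r .
\]
The measure $\epsilon e^{mr}\dd r$ on $[0,1]$ has mass at most $\ell$ and converges to $\ell\delta_1$ as $m\to\infty$. Let $\ell$ range over a compact subset of $(0,\infty)$. Then $\sup|X|\le C(\sup|\Xi|+|\hat v|)$ and $\sup|\Xi-x_T|\le C\epsilon(\sup|X|+|\hat v|)$. For large $m$ we deduce
\begin{equation}\label{eq:supx}
\sup|x|\le C(|x_T|+|\hat v|),
\end{equation}
with $C$ independent of $m$ and $b$. We also deduce that, uniformly in $\ell$,
\[
\Theta\to I+\frac{\ell a}\eta R,\qquad\tilde\Theta\to-\ell R\qquad\text{as }m\to\infty .
\]

The determinant of the first limit changes sign at some $\ell_0>0$. Fix a small interval around $\ell_0$ and a large $m$, so that $\det\Theta$ has opposite signs at the two ends and $\tilde\Theta$ is invertible throughout. For large $b$, the condition $\operatorname{tr}\Pi_T\le\epsilon_0^2$ holds on the whole interval. Let $\ell$ increase to the first zero of $\det\Theta$. The equilibrium is then unique, and $\|\Theta^{-1}\tilde\Theta\|\to\infty$. With a suitable direction of $v$ for each $\ell$, we get $|x_T|\to\infty$.

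(4) Since $x$ vanishes before $T-\epsilon$, \eqref{eq:supx} allows us to assume that $m$ was chosen so that $\int|x|\le\frac T2|x_T|$ whenever $|x_T|\ge|\hat v|$. Take the hedge $U_t=2tq_T/T$. Then
\[
\E\int(U-q)q'=\frac32|x_T|^2-\frac2T\,x_T\cdot\int x\ge\frac12|x_T|^2 .
\]
The fees are nonnegative, so \eqref{eq:J} and \eqref{eq:supx} give $J\ge(\frac b2-C)|x_T|^2-C|x_T|$. For large $b$, this tends to infinity.
\end{proof}

\section{Explicit Examples}\label{sec:ex}

We now describe the optimal list of Theorem \ref{thm:main} when $b=0$, and show that it need not reduce to a single date. Let $\kappa_B=\sqrt{\phi^B/\eta^B}$.

\begin{proposition}\label{prop:ex}
Let $b=0$ and $V=V^{\theta^*}$.
\begin{enumerate}
\item[(i)] A waiting list is optimal if and only if it is carried by the maximum points of its own function $\Psi$. On the support of $\theta^*$ we have $2\phi^BV\le c$. On any open interval contained in the support, $2\phi^BV=c$ and $\theta^*_t$ is analytic.
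\item[(ii)] Assume that $\cosh(\kappa_BT)>2$. If $\eta^B,\phi^B,a^B$ are multiplied by a sufficiently large common factor, then $\theta^*$ is not a Dirac mass, and no public policy is optimal.
\item[(iii)] Assume that $a^2=\eta\phi$ and $\gamma:=\kappa^2/\kappa_B^2\ge3/2$. Then the support of $\theta^*$ is an interval $[t_1,t_2]$, possibly reduced to a point. There are constants $A_0,A_1$ such that, for $t_1<t<t_2$ and $x=e^{-\kappa(T-t)}$,
\[
(1-x)\,\theta^*_t=A_0+A_1t+\frac\eta{2\eta^B}\Big(2(\gamma-1)x-3\big(\gamma-\tfrac14\big)x^2+4\big(\gamma-\tfrac19\big)x^3\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The criterion follows from Lemma \ref{lem:id}(b) and (c). The inequality follows from \eqref{eq:second}, or from $V_0=0$ at the origin. On an interval of the support $\Psi$ is constant, so $w=g=0$. By \eqref{eq:U}, on this interval
\begin{equation}\label{eq:contact}
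V=\frac c{2\phi^B},\qquad U''=-\frac{1-c}{2\eta^B},\qquad q=U-V,\qquad\theta^*=\frac{q'-kq}D .
\end{equation}

(ii) Suppose that $\theta^*=\delta_s$ along a sequence of factors $\mathsf m\to\infty$. We denote the multiplied coefficients by $\eta^B,\phi^B,a^B$, and constants in this step do not depend on $\mathsf m$. Since $F_0(\theta^*)\ge F_0(\delta_T)\ge0$, we have $\cQ_0(U,q)\le\int(U-cq)$. This gives $\|U'\|_{L^2}+|q|_*\le C/\mathsf m$.

As $q_T\ge C^{-1}(T-s)^2$, it follows that $s\to T$. As $0\le q\le Cq_T$, the function $\phi^BV$ stays bounded. The relation $w_s=0$ and \eqref{eq:w} then give $a^BV_T\to0$, and \eqref{eq:U} gives $\eta^BU'_s\to0$.

On $[0,s]$ we have $V=U$. So $\psi=1-2\phi^BV$ solves $\psi''=\kappa_B^2\psi$ there, with $\psi_0=1$ and $\psi'_{s-}=-2\kappa_B^2\eta^BU'_s\to0$. Hence
\[
2\phi^BV_s\to1-\frac1{\cosh(\kappa_BT)}>\frac12=c_T,
\]
which contradicts (i). Finally, for a public policy the $P_t$ are projections. The condition $P_tZ=\theta^*_tZ$ of Theorem \ref{thm:main}(iii) would then force $\theta^*_t\in\{0,1\}$.

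(iii) Here $k=-\kappa$, $D=(1-x)/(2\eta\kappa)$ and $f:=1-c=\frac12(x-x^2+x^3)$. Suppose that $s_1<s_2$ belong to the support and that $(s_1,s_2)$ does not meet it. By \eqref{eq:gap}, on this interval
\[
-\frac{g''}{\kappa_B^2}+g=\Big(f-\frac{f''}{\kappa_B^2}\Big)-\rho\,(\theta^*_t-2\phi q).
\]
The first term on the right equals $-\frac x2\big((\gamma-1)-(4\gamma-1)x+(9\gamma-1)x^2\big)$. It is nonpositive, because the discriminant of this trinomial is $-(2\gamma-3)(10\gamma-1)\le0$. Moreover,
\[
\theta^*_t-2\phi q_t=\int_{[0,t]}\Big(e^{-\kappa(t-s)}+e^{-\kappa(T-s)}\sinh\kappa(t-s)\Big)\,\theta^*(\mathrm ds)>0 .
\]
By (i), $g\le0$ at $s_1$ and $s_2$, so the maximum principle gives $g<0$ between them. Since $0<s_2<T$, we have $w_{s_2}=0$, and \eqref{eq:w} gives $w<0$ on $(s_1,s_2)$. Then $\Psi(s_1)<\Psi(s_2)$, a contradiction. The support is thus an interval, and the formula follows by integrating \eqref{eq:contact}.
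\end{proof}

A common factor does not change $\kappa_B$, so the assumptions of (ii) and (iii) can hold together. In that case $t_1<t_2$, and the broker informs his clients in a continuous stream. He does so at the pace that holds the part of his inventory due to his information at the level $(\mu-\E[\mu])\,c_t/(2\phi^B)$. The maximizer of $F_b$ converges to that of $F_0$, so the conclusion of (ii) persists for small positive $b$.

\begin{remark}
The gain over a single critical time can be an arbitrarily large factor. Let $b=0$ and $\eta^B\ge\eta$. Informing a fraction $\eta/(2\eta^B)$ of the traders at time $0$, and hedging their flow exactly, gives $J=\eta\,\mathcal E(0)/(4\eta^B)>0$ for every $\phi^B$. For a single date $s$ and $q=q^{\delta_s}$, \eqref{eq:J} gives
\[
F_0(\delta_s)\le\max_V\int\big(V-2\eta^Bq'V'-\eta^BV'^2-\phi^BV^2\big).
\]
The total variation of $q'$ is bounded uniformly in $s$, so the linear terms are at most a constant times $\sup|V|$. The quadratic terms are at most $-\sqrt{\eta^B\phi^B}\sup V^2$. Hence $\sup_sF_0(\delta_s)\to0$ as $\phi^B\to\infty$.
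\end{remark}

\section{Conclusion}

We have solved the disclosure problem of an informed broker who can conceal his hedge and address each client privately, when the permanent impact is small. He gains nothing from noisy or partial messages. He only has to choose the dates at which his clients learn the truth, and their distribution solves a deterministic problem that involves neither the law of the drift nor the initial inventories. When his fee covers his execution cost and the impact is small, making the hedge observable leads him to inform everybody at once.

Several questions remain open. The threshold $b_0$ comes from a compactness argument and is not explicit, and we do not know the optimal policy between $b_0$ and $b_1$. Nor do we know whether private messages can help when the hedge is observed and $\eta<\eta^B$.

\end{document}
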